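# On Threshold-in-Threshold Scheduling for Remote Estimation with Any Number of Noisy Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—A sensor observes an i.i.d. source with a symmetric unimodal density $p$ of finite variance. At each time it stays silent or uses one of $K$ additive noise channels, where better channels cost at least as much. Coding is piecewise affine, and a side channel carries the sign of each transmitted sample. Gao, Akyol, and Başar proved that a threshold-in-threshold policy is optimal among symmetric policies for one noisy and one perfect channel, and left the case of two noisy channels open. We treat every $K$. If the derivative of $p^{-2/3}$ is convex on the positive part of the support, a threshold-in-threshold policy is optimal among symmetric policies, and a version with separate thresholds for each sign is optimal among all policies. If $p$ is also log-concave, the symmetric version is optimal among all policies. This covers Gaussian, Laplace, logistic, and uniform sources. For densities that are $C^3$ on the positive part of the support, the convexity condition is also necessary for these conclusions to hold for every family of channels. An explicit log-concave density gives a counter example with two noisy channels. The global optimality results extend to two kinds of hard communication constraints.

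## I. INTRODUCTION

A wireless sensor with limited energy often has several ways of reporting a measurement, such as several links or several power levels. The more accurate options cost more. A natural rule is to stay silent when the measurement is close to its mean, and to move to a better channel each time its magnitude crosses another threshold. Such a rule is called *threshold-in-threshold*. When it is optimal, a search over all scheduling functions reduces to a search over a few numbers.

Threshold policies for a single perfect channel were designed in [1], and their optimality was established in [2], [3]. A single additive noise channel, with piecewise affine coding and a side channel for the sign, was studied in [4]. There, a symmetric threshold was shown to be optimal for even log-concave densities, among policies whose conditional means satisfy an ordering condition.

The closest work to ours is that of Gao, Akyol, and Başar [5], who combine one noisy channel with one perfect channel. Their main result [5, Theorem 2] is that a threshold-in-threshold policy is optimal for symmetric unimodal densities, provided the sensor is restricted to symmetric policies, or to a slightly larger class. In [5, Section VI], they ask whether this remains true when both channels are noisy. We know of no previous answer. Threshold structure has recently been obtained for a packet-dropping channel paired with a slow reliable one [6], in a model with a fixed estimator and no additive channel noise. Our single-stage problem is also related to quantization with cell-dependent weights [7], [8], where cells may be disconnected.

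The difficulty with several noisy channels is the following. The cost of a perfect channel depends only on how often it is used, so its region can be rearranged freely. The proof in [5] uses this freedom. The cost of a noisy channel also depends on the variance of the source over its region. Moving one noisy region toward the mode pushes another one outward, and the two effects compete.

In this paper, we show that the outcome is decided by the function $r=p^{-2/3}$. We keep the source model, the side channel, and the piecewise affine codes of [5], and allow any number of channels whose prices are ordered by quality. Our results are as follows.

1. If $r'$ is convex, a threshold-in-threshold policy is optimal among symmetric policies. With separate thresholds for the two signs, it is optimal among all policies.
2. If $p$ is also log-concave, a symmetric threshold-in-threshold policy is optimal among all policies. For these sources, the symmetry assumption of [5] can thus be removed, also in its original two-channel setting.
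3. If $r'''<0$ on some interval, these conclusions fail for some family of channels. For smooth densities, our condition is therefore necessary and sufficient.

In particular, the question in [5] has a positive answer for Gaussian and Laplace sources, and a negative answer for general log-concave sources.

Section II describes the model. Section III treats the soft constraint and contains the main results. Section IV treats hard constraints. Section V checks the condition for standard sources, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. System Model

The source $X_1,\dots,X_T$ is real-valued and i.i.d. with density $p$. After seeing $X_t$, the sensor selects $U_t\in\{0,1,\dots,K\}$, and the decoder learns $U_t$.

If $U_t=0$, nothing is sent, and we write $S_t=0$. If $U_t=i\ge1$, an encoder produces a symbol $Y_t$ with $\mathbb E[Y_t^2\mid U_t=i]\le \Pi_i$. The decoder then receives

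$$\tilde Y_t=Y_t+V_{i,t}\qquad\text{and}\qquad S_t=\operatorname{sgn}(X_t).$$

The noise $V_{i,t}$ is independent of the source process, with mean zero and finite variance $\sigma_i^2$. The signal-to-noise ratio (SNR) of channel $i$ is $\gamma_i=\Pi_i/\sigma_i^2$, and $\gamma_i=\infty$ denotes a perfect channel. We put

$$\theta_0=1,\qquad \theta_i=\frac1{1+\gamma_i}\quad(1\le i\le K).$$

**Assumption 1.** *The density $p$ is even, is nonincreasing on $(0,\infty)$, and has a finite second moment.*

We write $\ell=\sup\{x:p(x)>0\}\in(0,\infty]$.

### B. Communication Constraints

Under the *soft constraint*, decision $i$ has a price $c_i$, with $c_0=0$. Under a *hard constraint*, there are no prices, but one of the following must hold almost surely.

- **(H1)** Here $K=2$ and $\gamma_2=\infty$, and channel $i$ is used at most $N_i$ times. This is the constraint in [5].
- **(H2)** Here $K$ is arbitrary, and $\sum_t e_{U_t}\le N$ for given integers $N\ge0$ and $0=e_0\le e_1\le\dots\le e_K$.

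**Assumption 2.** *The SNRs satisfy $0<\gamma_1<\dots<\gamma_K\le\infty$. Under the soft constraint, the prices satisfy $0\le c_1\le\dots\le c_K$.*

### C. Decision Strategies

The sensor may use any measurable rule $U_t=f_t(X_{1:t},U_{1:t-1})$. The codes are those of [5], applied to each channel. Let $\mu_t$ and $\Sigma_t$ be the conditional mean and variance of $X_t$ given $(U_{1:t},S_t)$.

**Assumption 3.** *If $U_t=0$, the estimate is $\hat X_t=\mu_t$. If $U_t=i\ge1$, then*

$$Y_t=\alpha_tS_t(X_t-\mu_t),\qquad \hat X_t=\mu_t+\frac{1-\theta_i}{\alpha_t}S_t\tilde Y_t,\qquad \alpha_t=\sqrt{\Pi_i/\Sigma_t}.$$

On channel $i$, the error is $\theta_i(X_t-\mu_t)-(1-\theta_i)S_tV_{i,t}/\alpha_t$. Squaring gives, as in [5],

$$\mathbb E[(X_t-\hat X_t)^2\mid U_{1:t},S_t]=\theta_{U_t}\Sigma_t. \tag{1}$$

Throughout the paper, optimality refers to the choice of scheduling strategy under Assumption 3.

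### D. Optimization Problems

Under the soft constraint, we minimize $\mathbb E\sum_{t=1}^T[c_{U_t}+(X_t-\hat X_t)^2]$. Under a hard constraint, we minimize $\mathbb E\sum_{t=1}^T(X_t-\hat X_t)^2$ subject to (H1) or (H2).

## III. OPTIMIZATION PROBLEM WITH SOFT CONSTRAINT

### A. The single-stage problem

A *policy* $f$ is a possibly randomized rule for choosing $U$ from $X\sim p$. By (1), its cost is

$$J(f)=\mathbb E\Big[c_U+\theta_U\big(X-\mathbb E[X\mid U,S]\big)^2\Big]. \tag{2}$$

Since $X_t$ is independent of the past, every strategy acts at time $t$, conditionally on $U_{1:t-1}$, as such a policy. It is therefore optimal to repeat a minimizer of $J$ at every stage. We drop the time index in this section.

A policy is *symmetric* if it treats $x$ and $-x$ alike. It is *nested* if there are thresholds

$$0=\beta_0^\pm\le\beta_1^\pm\le\dots\le\beta_K^\pm\le\beta_{K+1}^\pm=\ell$$

such that $f(x)=i$ whenever $\beta_i^\pm<\pm x<\beta_{i+1}^\pm$. It is *threshold-in-threshold* if, in addition, $\beta_i^+=\beta_i^-$ for all $i$. The cost is continuous in the thresholds, which range over a compact set (with the point $\infty$ included if $\ell=\infty$). Hence $J$ attains its minimum over each of these last two classes.

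For a set $I$ of positive probability, let

$$P(I)=\int_Ip,\qquad m(I)=\mathbb E[X\mid X\in I],\qquad D(I)=\int_I(x-m(I))^2p(x)\,dx.$$

For null sets, $P=D=0$. If $I$ and $R$ are disjoint and have positive probability, then

$$D(I\cup R)=D(I)+D(R)+\frac{P(I)P(R)}{P(I)+P(R)}\big(m(R)-m(I)\big)^2. \tag{3}$$

For an interval, we write $P(a,b)$, $m(a,b)$, $D(a,b)$, and

$$A(a,b)=m(a,b)-a,\qquad B(a,b)=b-m(a,b).$$

Within the support, $m(a,b)$ increases in both endpoints, and $D$ increases strictly when the interval is enlarged. Where $p$ is continuous, differentiation gives

$$\begin{aligned}
\partial_am&=p(a)A/P, & \partial_aD&=-p(a)A^2, & \partial_a(PA)&=-P,\\
\partial_bm&=p(b)B/P, & \partial_bD&=p(b)B^2, & \partial_b(PB)&=P.
\end{aligned} \tag{4}$$

### B. Optimality of threshold-in-threshold policies

**Assumption 4.** *The function $r=p^{-2/3}$ is differentiable on $(0,\ell)$, and $r'$ is convex there.*

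**Theorem 1.** *Let Assumptions 1–4 hold, with $K$ arbitrary.*

*(i) Some nested policy minimizes $J$ over all policies.*

*(ii) Some threshold-in-threshold policy minimizes $J$ over the policies with $\mathbb E[X\mathbf 1_{\{U=0\}}]=0$. This class contains all symmetric policies.*

*(iii) If $p$ is also log-concave, some threshold-in-threshold policy minimizes $J$ over all policies.*

The proof rests on four propositions. The first two compare intervals that have the same distortion $D$. The third shows that two adjacent regions in the wrong order can be exchanged without loss. The fourth uses such exchanges to sort all the regions.

For $x\in(0,\ell)$, define

$$\begin{aligned}
\lambda_x^+(v)&=p(x)^{1/3}A(x,b), &&\text{where } D(x,b)=v, && 0<v\le D(x,\ell),\\
\lambda_x^-(v)&=p(x)^{1/3}B(a,x), &&\text{where } D(a,x)=v, && 0<v\le D(0,x).
\end{aligned}$$

Both functions are continuous and increasing in $v$, and tend to zero as $v\downarrow0$.

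**Proposition 1.** *Let Assumption 1 hold. Whenever both sides are defined:*

*(a) Under Assumption 4, $\lambda_y^-(v)\le\lambda_x^-(v)$ for $x\le y$.*

*(b) Under Assumption 4, $\lambda_x^+(v)\le\lambda_x^-(v)$.*

*(c) If instead $r$ is $C^3$ with $r'''<0$ on $(a,b)\subseteq(0,\ell)$, and $a<x<b$, then $\lambda_x^+(v)>\lambda_x^-(v)$ for $0<v\le\min\{D(a,x),D(x,b)\}$.*

**Proof.** We pass to the Panter–Dite companded coordinate [9] and use a Sturm-type comparison. Fix $x$ and a sign. Let $\xi(z)$, for $z\ge0$, solve

$$\xi'=\pm p(\xi)^{-1/3},\qquad \xi(0)=x,$$

for as long as it stays in $(0,\ell)$, or in $(a,b)$ for part (c). Let $P(z)$, $m(z)$, $D(z)$ refer to the interval between $x$ and $\xi(z)$. Put

$$w(z)=r(\xi(z))^{1/2},\qquad \kappa(z)=\tfrac12r''(\xi(z)),$$

where $r''$ is the right derivative of the locally Lipschitz function $r'$. Then $\xi'=\pm w$ and $w'=\pm r'(\xi)/2$. Hence $w''=\kappa w$ almost everywhere. Also $P'=w^{-2}$.

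The function $\psi=w(0)\,wP$ is positive for $z>0$, and $\psi'=w(0)(w'P+1/w)$ is locally Lipschitz. Differentiating again gives

$$\psi''=\kappa\psi\ \text{ a.e.},\qquad \psi(0)=0,\qquad \psi'(0)=1.$$

Let $\Psi(z)=\int_0^z\psi$. By (4), $(P|\xi-m|)'=wP$, so $\Psi=w(0)P|\xi-m|$. With $\lambda=|m-x|/w(0)$, the identities (4) now read

$$D'=(\Psi/\psi)^2,\qquad \lambda'=\Psi/\psi^2.$$

If $z(\cdot)$ denotes the inverse of $D(\cdot)$, it follows that

$$\lambda_x^\pm(v)=\int_0^v\frac{d\tau}{\Psi(z(\tau))}. \tag{5}$$

Now take two such constructions, indexed by 1 and 2, with $\kappa_1\le\kappa_2$ on their common domain. Since

$$(\psi_2'\psi_1-\psi_2\psi_1')'=(\kappa_2-\kappa_1)\psi_1\psi_2\ge0,$$

the ratio $\psi_2/\psi_1$ is nondecreasing, with limit 1 at zero. Therefore

$$\Psi_1(z)\le\Psi_2(z)\le\frac{\psi_2(z)}{\psi_1(z)}\Psi_1(z).$$

The second inequality gives $D_2'\le D_1'$, and so $z_1(\tau)\le z_2(\tau)$ whenever both are defined. The first then gives

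$$\Psi_1(z_1(\tau))\le\Psi_2(z_1(\tau))\le\Psi_2(z_2(\tau)).$$

By (5), $\lambda_2(v)\le\lambda_1(v)$. If $\kappa_1<\kappa_2$ for $z>0$, then $\Psi_1<\Psi_2$ for $z>0$, and the inequality is strict.

Under Assumption 4, $r''$ is nondecreasing. For (a), the leftward trajectory from $y$ stays to the right of the one from $x$, so it has the larger $\kappa$. For (b), the rightward trajectory from $x$ has a larger $\kappa$ than the leftward one. In (c), $r''$ is strictly decreasing, so this last comparison is reversed and strict. $\square$

**Proposition 2.** *Let Assumptions 1 and 4 hold, and let $0\le a<s\le q<b\le\ell$. Then*

$$D(a,q)=D(s,b)\quad\Longrightarrow\quad D(a,s)\le D(q,b).$$

**Proof.** We first show that any four points satisfying the hypothesis obey

$$\frac{A(a,s)}{A(a,q)}\le\frac{B(a,s)}{A(s,b)}. \tag{6}$$

Let $v_0=D(a,s)$ and $v_1=D(a,q)=D(s,b)$, so that $v_0\le v_1$. For $x\in\{a,s\}$ and $0<\tau\le v_1$, define $y_x(\tau)$ by $D(x,y_x(\tau))=\tau$. Then $y_a(\tau)<y_s(\tau)$. Put

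$$A_x(\tau)=A(x,y_x(\tau)),\qquad G_x(\tau)=(PB)(x,y_x(\tau)).$$

For $\tau<v_1$, (4) gives

$$A_x'=\frac1{G_x},\qquad (\log G_x)'=\frac1{p(y_x)B(x,y_x)^3}=\big(\lambda_{y_x}^-(\tau)\big)^{-3}.$$

By Proposition 1(a), the ratio $A_a'/A_s'=G_s/G_a$ is nondecreasing. Since $A_a(0+)=A_s(0+)=0$, the quotient $A_a(\tau)/A_s(\tau)$ is the average of this ratio over $(0,\tau)$ with respect to $dA_s$. It is thus nondecreasing too, up to $\tau=v_1$ by continuity. Proposition 1(b) at the point $s$ gives $A_s(v_0)\le B(a,s)$. Hence

$$\frac{A(a,q)}{A(s,b)}=\frac{A_a(v_1)}{A_s(v_1)}\ge\frac{A_a(v_0)}{A_s(v_0)}\ge\frac{A(a,s)}{B(a,s)},$$

which is (6).

Next, keep $q$ and $b$ fixed. For $D(q,b)\le\tau\le v_1$, define $a_\tau\in[a,q)$ and $s_\tau\in[s,q]$ by

$$D(a_\tau,q)=D(s_\tau,b)=\tau.$$

We have $a_\tau<s_\tau$, since otherwise $(a_\tau,q)$ would be strictly contained in $(s_\tau,b)$. Thus (6) applies to $a_\tau,s_\tau,q,b$. In the interior of the range of $\tau$, (4) and (6) give

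$$\frac{d}{d\tau}D(a_\tau,s_\tau)=\frac{A(a_\tau,s_\tau)^2}{A(a_\tau,q)^2}-\frac{B(a_\tau,s_\tau)^2}{A(s_\tau,b)^2}\le0.$$

The function $D(a_\tau,s_\tau)$ is continuous on the closed range. At $\tau=D(q,b)$ we have $s_\tau=q$, so its value is $D(q,b)$. At $\tau=v_1$ its value is $D(a,s)$. $\square$

**Proposition 3.** *Let Assumptions 1 and 4 hold, and let $0\le a<q<b\le\ell$. There is $s\in(a,b)$ such that*

$$P(a,s)\ge P(q,b),\qquad D(a,s)\le D(q,b), \tag{7}$$

$$D(a,s)+D(s,b)\le D(a,q)+D(q,b). \tag{8}$$

**Proof.** Let $M=P(a,b)$, and let $Q:(0,M)\to(a,b)$ be the inverse of $x\mapsto P(a,x)$. Since $p$ is nonincreasing, $Q$ is increasing and convex. Define $s_0$ by $P(a,s_0)=P(q,b)$. Then

$$D(a,s_0)\le D(q,b). \tag{9}$$

This is [5, Proposition 1]. To verify it, note that an interval $L\subseteq(0,M)$ satisfies

$$D(Q(L))=\frac1{2|L|}\int_L\int_L(Q(u)-Q(u'))^2\,du\,du'.$$

By convexity, the increments of $Q$ do not grow when $L$ is translated to the left.

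The following three cases cover all possibilities.

*Case 1: $P(a,q)<P(q,b)$.* Take $s=s_0$, so that (7) holds. Let

$$H(u)=\int_0^u\big(m(a,b)-Q(u')\big)\,du'\ge0.$$

By (3), the cut at $x=Q(u)$ satisfies

$$D(a,x)+D(x,b)=D(a,b)-\frac{M\,H(u)^2}{u(M-u)}.$$

The cuts $q$ and $s_0$ correspond to $u=P(a,q)<M/2$ and to $M-u$, respectively. By convexity, $Q(M/2+z)+Q(M/2-z)$ is nondecreasing in $z\ge0$. The average of $Q$ over $(u,M-u)$ is therefore at most its overall average $m(a,b)$. Thus $H(M-u)\ge H(u)$, which proves (8).

*Case 2: $P(a,q)\ge P(q,b)$ and $D(a,q)\le D(q,b)$.* Take $s=q$.

*Case 3: $D(a,q)>D(q,b)$.* By continuity, some $s_1\in(a,q)$ has $D(s_1,b)=D(a,q)$. Proposition 2 gives $D(a,s_1)\le D(q,b)$. Together with (9), this shows that $s=\max\{s_0,s_1\}$ satisfies (7). Also $D(s,b)\le D(s_1,b)=D(a,q)$, and (8) follows. $\square$

A *labelled partition* divides $(0,\ell)$, up to finitely many points, into finitely many nonempty intervals. Each interval has a label in $\{0,\dots,K\}$, and neighbors have different labels. If $R_i$ is the union of the intervals labelled $i$, the cost of the partition is

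$$C=\sum_{i=0}^K\big[c_iP(R_i)+\theta_iD(R_i)\big].$$

We call the partition *laminar* if only smaller labels appear between two successive occurrences of any label. In a laminar partition, label 0 occurs at most once.

**Proposition 4.** *Let Assumptions 1, 2, and 4 hold. Every laminar partition can be replaced, without increasing $C$, by a partition with the same set of labels in strictly increasing order. If label 0 occupied $(a_0,b_0)$, it now occupies $(0,b_1)$ with $b_1\le b_0$, and $b_1=b_0$ if $a_0=0$.*

**Proof.** Suppose that the labels $k_1,\dots,k_n$ are not increasing. Then the sequence begins with

$$k_1<\dots<k_g>k_{g+1}>\dots>k_h,$$

where $h>g\ge1$, and either $h=n$ or $k_{h+1}>k_h$.

Position $g$ is the first occurrence of its label. By laminarity, so is each of the positions $g+1,\dots,h$, because its left neighbor has a larger label. Position $h$ is also the last occurrence of its label, because it is final or its right neighbor has a larger label.

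Put $j=k_{h-1}$ and $i=k_h$, so that $i<j$. Let their intervals be $(a,q)$ and $(q,b)$. We have shown that

$$R_i=(q,b),\qquad R_j=(a,q)\cup R\quad\text{with }R\subseteq(b,\ell).$$

Take $s$ from Proposition 3. Give label $i$ to $(a,s)$ and label $j$ to $(s,b)$.

By (7), $P(s,b)\le P(a,q)$. If $R$ is nonempty, we also have $m(a,q)\le m(s,b)\le m(R)$. Hence the last term of (3) does not increase when $I=(a,q)$ is replaced by $I=(s,b)$. Writing $\Delta$ for new value minus old value, (7) and (8) give

$$\Delta P(R_i)\ge0,\qquad \Delta D(R_i)\le0,\qquad \Delta D(R_i)+\Delta D(R_j)\le0.$$

Since $c_i\le c_j$ and $\theta_i>\theta_j\ge0$,

$$\Delta C=(c_i-c_j)\Delta P(R_i)+(\theta_i-\theta_j)\Delta D(R_i)+\theta_j\big[\Delta D(R_i)+\Delta D(R_j)\big]\le0. \tag{10}$$

Merge $(s,b)$ with its right neighbor if that neighbor has label $j$. The partition is still laminar. Indeed, $i$ occurs only once, and no label has entered the space between two occurrences of another. The number of inversions in the label sequence has strictly decreased, so the procedure stops after finitely many steps.

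Label 0 can only play the role of $i$, in which case its right endpoint moves left. If it is already first, it is never moved. $\square$

We can now prove the theorem. Given any policy, we first let the sensor respond optimally to its conditional means, as in Lloyd's method [10] and in [5]. This produces a laminar partition on each half-line, which we sort. The silence region needs a separate argument, since it may have a component on each side of zero.

**Proof of Theorem 1.** (i) Fix a policy $f$. Let $\mu=\mathbb E[X\mid U=0]$ and $\mu_i^\pm=\mathbb E[X\mid U=i,S=\pm1]$, with the value zero for null events. By reflection, we may assume $\mu\ge0$. Define on $\mathbb R$

$$\varphi_0^\pm(x)=(x-\mu)^2,\qquad \varphi_i^\pm(x)=c_i+\theta_i(x-\mu_i^\pm)^2\quad(i\ge1).$$

By (2),

$$J(f)\ge\int_{-\ell}^0\min_i\varphi_i^-\,p+\int_0^\ell\min_i\varphi_i^+\,p. \tag{11}$$

Label each point by its minimizing index. For $i<j$, the difference $\varphi_i^\pm-\varphi_j^\pm$ is a strictly convex quadratic. Hence there are only finitely many ties, and label $j$ cannot appear between two occurrences of $i$ on the same half-line. We obtain a laminar partition of each half-line.

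For each sign, the set of $x\in\mathbb R$ where $\varphi_0^\pm$ is minimal is an interval. This interval contains $\mu$, because $\varphi_0^\pm(\mu)=0$. Therefore the negative region $I^-$ with label 0 is empty or has right endpoint zero. The positive region $I$ with label 0 is empty or equals $(a_0,b_0)$, with $a_0\le\mu\le b_0$.

Let $C^+$ be the cost of the positive partition. Let $C^-$ be the cost of the negative partition without its label-0 term. Since the conditional mean minimizes squared error, (11) gives

$$J(f)\ge\int_{I^-}(x-\mu)^2p+P(I)\big(m(I)-\mu\big)^2+C^++C^-. \tag{12}$$

Terms involving an empty region are read as zero.

Apply Proposition 4 to both half-lines, reflecting the negative one. This yields a nested policy $f'$, and neither $C^+$ nor $C^-$ increases. The region $I^-$ is unchanged. If $I$ is empty, (12) already gives $J(f')\le J(f)$.

Otherwise, $I$ becomes $I'=(0,b_1)$ with $b_1\le b_0$. It remains to show that

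$$D(I^-\cup I')-D(I')\le\int_{I^-}(x-\mu)^2p+P(I)\big(m(I)-\mu\big)^2. \tag{13}$$

Put $\mu'=\min\{\mu,m(I')\}$. Using $\mu'$ as a trial center, the left side of (13) is at most

$$\int_{I^-}(x-\mu')^2p+P(I')\big(m(I')-\mu'\big)^2.$$

Since $x<0\le\mu'\le\mu$ on $I^-$, the first term is at most $\int_{I^-}(x-\mu)^2p$. If $m(I')\le\mu$, the second term vanishes and (13) holds.

If $m(I')>\mu$, then $\mu'=\mu$ and $a_0\le\mu<b_1\le b_0$. Passing from $I$ to $I'$ thus adds only points below $\mu$ and removes only points above $\mu$. Consequently,

$$0<P(I')\big(m(I')-\mu\big)\le P(I)\big(m(I)-\mu\big),\qquad 0<m(I')-\mu\le m(I)-\mu.$$

Multiplying these inequalities proves (13). So every policy is matched or improved by a nested one, and a best nested policy is globally optimal.

(ii) Here $\mu=0$. Each label-0 region is then empty or adjacent to zero, and sorting leaves it unchanged. In terms of the thresholds of $f'$, (12) gives $J(f)\ge W^++W^-$, where

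$$W^\pm=\int_0^{\beta_1^\pm}x^2p+\sum_{i=1}^K\big[c_iP(\beta_i^\pm,\beta_{i+1}^\pm)+\theta_iD(\beta_i^\pm,\beta_{i+1}^\pm)\big].$$

Use the thresholds of the cheaper side on both sides. The result is a threshold-in-threshold policy with cost $2\min\{W^+,W^-\}\le J(f)$.

(iii) We use a second-variation argument of the kind familiar from the uniqueness theory of scalar quantizers [11], [12]. Let $F$ be the distribution function of $X$. For $-\ell<a<b<\ell$, regard $D(a,b)$ as a function $\tilde D$ of $(F(a),F(b))$. By (4), its gradient is $(-A^2,B^2)$, and its Hessian is the quadratic form

$$(h_1,h_2)\mapsto2\left[\frac{A h_1^2}{p(a)}+\frac{B h_2^2}{p(b)}-\frac{(Ah_1+Bh_2)^2}{P}\right]. \tag{14}$$

By log-concavity, $p$ is locally Lipschitz on $(-\ell,\ell)$, and $\rho=-p'/p$, defined with right derivatives, is nondecreasing. Integration by parts gives

$$p(a)A+p(b)B=P-\int_a^b(x-m)\big(\rho(x)-\rho(m)\big)p(x)\,dx\le P.$$

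The Cauchy–Schwarz inequality now shows that (14) is nonnegative. By continuity, $\tilde D$ is convex on $\{0\le u\le u'\le1\}$.

Describe a nested policy by the values of $F$ at its signed thresholds:

$$0=u_0\le u_1\le\dots\le u_K\le\tfrac12\le u_{K+1}\le\dots\le u_{2K+1}=1.$$

On this convex set, the cost

$$J=\sum_{k=0}^{2K}\Big[c_{|k-K|}(u_{k+1}-u_k)+\theta_{|k-K|}\tilde D(u_k,u_{k+1})\Big]$$

is convex. It is also invariant under the reflection $u_k\mapsto1-u_{2K+1-k}$. The average of the minimizer from (i) and its reflection is therefore optimal, and it is threshold-in-threshold. $\square$

**Remark 1.** Assumption 4 is used only to obtain (8), whose coefficient in (10) is $\theta_j$. Suppose $K=2$ and $\gamma_2=\infty$. Then every exchange in the proof of (ii) has $\theta_j=0$, and the cut $s=s_0$ suffices. In this case, (ii) holds without Assumption 4, which recovers [5, Theorem 2].

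### C. Necessity of the condition on the source

**Theorem 2.** *Let Assumptions 1 and 3 hold. Suppose that $r=p^{-2/3}$ is $C^3$ with $r'''<0$ on a nonempty open interval $\Omega\subseteq(0,\ell)$. For every sufficiently large $K$, there are SNRs $0<\gamma_1<\dots<\gamma_K<\infty$ and prices $0<c_1<\dots<c_K$ such that:*

*(i) no nested policy is optimal among all policies;*

*(ii) no threshold-in-threshold policy is optimal among symmetric policies.*

*If $\Omega=(0,\ell)$, this holds for every $K\ge2$.*

**Proof.** For $0\le\varepsilon<1/K$, let $J_\varepsilon$ be the cost (2) with

$$\theta_i=1-i\varepsilon,\qquad c_i=i\varepsilon^2.$$

For $\varepsilon>0$, these parameters describe channels as in the statement. We show that (i) and (ii) hold for all small $\varepsilon>0$.

Consider any minimizer of $J_0$ among nested policies. By (3), splitting an interval strictly lowers its total distortion. Hence all the regions $(\beta_i^+,\beta_{i+1}^+)$ with $i\ge1$ are nonempty. Otherwise, we could split the rightmost nonempty region at a positive point and relabel.

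Since $X$ has finite variance, the minimum of $J_0$ tends to zero as $K\to\infty$. Fix three disjoint open subintervals of $\Omega$. If one of them contains no threshold, then $J_0$ is at least its distortion. For large $K$, the interval $\Omega$ therefore contains three thresholds. It then contains two adjacent regions $(a,q)$ and $(q,b)$, with labels $i\ge1$ and $i+1$. If $\Omega=(0,\ell)$, this is true for every $K\ge2$, with $i=1$.

Optimality in $q$ and (4) give $B(a,q)=A(q,b)$. We claim that

$$\delta:=D(a,q)-D(q,b)>0. \tag{15}$$

If not, Proposition 1(c) with $v=D(a,q)$ yields the contradiction

$$p(q)^{1/3}B(a,q)=\lambda_q^-(v)<\lambda_q^+(v)\le p(q)^{1/3}A(q,b).$$

Now suppose that (i) fails along a sequence $\varepsilon_n\downarrow0$, and let $f_n$ be a nested policy that is globally optimal for $J_{\varepsilon_n}$. By compactness and joint continuity, a subsequence of the thresholds converges to those of a nested minimizer of $J_0$. Take $i$ and $\delta$ for this limit. Interchange the labels of the positive regions $i$ and $i+1$ of $f_n$. By (15), the change in cost is at most

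$$-\varepsilon_n\big(\delta+o(1)\big)+\varepsilon_n^2.$$

This is negative for large $n$, which contradicts optimality.

For (ii), apply the same argument to threshold-in-threshold policies, making each split, threshold variation, and interchange on both half-lines at once. $\square$

Theorems 1 and 2 together give a characterization.

**Corollary 1.** *Let Assumptions 1 and 3 hold, and let $p$ be $C^3$ on $(0,\ell)$. The following are equivalent:*

*(a) $(p^{-2/3})'''\ge0$ on $(0,\ell)$.*

*(b) For every $K$ and all parameters satisfying Assumption 2, a threshold-in-threshold policy is optimal among symmetric policies.*

*(c) For every $K$ and all such parameters, a nested policy is optimal among all policies.*

*If $p$ is log-concave, "nested" may be replaced by "threshold-in-threshold" in (c).*

*Counter example with two noisy channels:* Let $p(x)$ be proportional to $\exp(-|x|^{3/2})$ on $[-\tfrac14,\tfrac14]$, and zero elsewhere. This density is even and log-concave. With $z=x^{3/2}\in(0,\tfrac18)$,

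$$r'''(x)=\frac{r(x)\,z}{x^3}\Big(z^2+\frac32z-\frac14\Big)<0,$$

since the bracket is at most $\frac1{64}+\frac3{16}-\frac14=-\frac3{64}$. Take

$$\gamma_1=\frac{\varepsilon}{1-\varepsilon},\qquad \gamma_2=\frac{2\varepsilon}{1-2\varepsilon},\qquad c_1=\varepsilon^2,\qquad c_2=2\varepsilon^2.$$

By the proof of Theorem 2, for all small $\varepsilon>0$ some symmetric policy is strictly better than every threshold-in-threshold policy. Thus [5, Theorem 2] does not extend to two noisy channels under its original assumption on the source.

## IV. OPTIMIZATION PROBLEM WITH HARD CONSTRAINT

Let $E_t$ be the budget remaining before the decision at time $t$, so that $E_{t+1}=E_t-e_{U_t}$. Under (H2), $E_t$ is an integer. Under (H1), it is a pair of integers, and we put $e_0=(0,0)$, $e_1=(1,0)$, $e_2=(0,1)$. Decision $i$ is *available* at budget $n$ if $e_i\le n$ componentwise.

**Theorem 3.** *Let Assumptions 1–4 hold. Under (H1) or (H2), there is an optimal strategy of the form $U_t=f_t(X_t,E_t)$ in which every $f_t(\cdot,n)$ is nested. If $p$ is also log-concave, every $f_t(\cdot,n)$ can be taken to be threshold-in-threshold.*

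**Proof.** We follow the dynamic programming reduction of [5]. Set $J^*(T+1,\cdot)=0$ and

$$J^*(t,n)=\inf_f\ \mathbb E\Big[\theta_U\big(X-\mathbb E[X\mid U,S]\big)^2+J^*(t+1,n-e_U)\Big], \tag{16}$$

where $f$ ranges over policies that use only available decisions. By backward induction, $J^*(t,\cdot)$ is nonincreasing. Up to an additive constant, (16) is the single-stage problem with prices

$$c_i=J^*(t+1,n-e_i)-J^*(t+1,n)\ge0.$$

Under (H2), these prices are nondecreasing in $i$. Under (H1), they can fail to be so only if both channels are available and $c_1>c_2$. In that case, replacing decision 1 by decision 2 cannot increase the cost, so channel 1 may be discarded.

If no channel is available, the only policy is silence. Otherwise, Theorem 1 applies to the channels that remain. In both cases, the infimum is attained by a policy of the stated form, with empty regions for the omitted channels.

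Conditionally on $U_{1:t-1}$, any feasible strategy acts as a randomized policy in (16). Hence

$$\mathbb E\big[(X_t-\hat X_t)^2+J^*(t+1,E_{t+1})\mid U_{1:t-1}\big]\ge J^*(t,E_t).$$

Taking expectations and summing over $t$ shows that its cost is at least $J^*(1,E_1)$. The minimizers of (16) achieve equality. $\square$

**Remark 2.** Theorem 4 of [5] treats (H1) for a Laplace source, under a weak symmetry restriction on the sensor. The Laplace density is log-concave and satisfies Assumption 4, so Theorem 3 removes that restriction.

## V. EXAMPLES

Assumption 4 is unaffected by rescaling $x$ or by multiplying $p$ by a constant. The table lists, up to a positive factor, the derivative that verifies it on $(0,\ell)$.

| Source | $p(x)\propto$ | Verification | Log-concave |
|---|---|---|---|
| Uniform | $1$ on $[-1,1]$ | $r'''=0$ | yes |
| Triangular | $(1-\lvert x\rvert)_+$ | $r'''\propto(1-x)^{-11/3}$ | yes |
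| Laplace | $e^{-\lvert x\rvert}$ | $r'''\propto e^{2x/3}$ | yes |
| Gaussian | $e^{-x^2/2}$ | $r'''\propto x(9+2x^2)e^{x^2/3}$ | yes |
| Logistic | $\cosh^{-2}x$ | $r''\propto4\cosh^{4/3}x-\cosh^{-2/3}x$, which is increasing | yes |
| Student, $\nu>2$ | $(1+x^2)^{-(\nu+1)/2}$ | $r'''\propto x\big(9+(2\nu-1)x^2\big)(1+x^2)^{(\nu-8)/3}$ | no |

Under Assumptions 2 and 3, a threshold-in-threshold policy is therefore globally optimal for the first five sources, with any number of channels. For Student sources, parts (i) and (ii) of Theorem 1 apply.

Finally, consider the generalized Gaussian density $p(x)\propto\exp(-|x|^\eta)$ on $\mathbb R$, with $\eta>0$. With $z=\frac{2\eta}{3}x^\eta$,

$$r'''(x)=\frac{r(x)\,z}{x^3}\Big[z^2+3(\eta-1)z+(\eta-1)(\eta-2)\Big].$$

The bracket is positive for all $z>0$ if $\eta=1$ or $\eta\ge2$. It is negative near $z=0$ if $1<\eta<2$. For $\eta<1$, its minimum is at a positive $z$, and its discriminant is $(1-\eta)(1-5\eta)$. The equivalent statements of Corollary 1 thus hold exactly when

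$$\eta\in[\tfrac15,1]\cup[2,\infty).$$

In particular, they hold for the Laplace and Gaussian densities but fail for every exponent strictly between the two.

## VI. CONCLUSIONS

We have studied remote estimation over any number of additive noise channels with ordered prices, piecewise affine codes, and a side channel for the sign. For smooth symmetric unimodal sources, threshold-in-threshold scheduling is optimal among symmetric policies for every such family of channels exactly when $(p^{-2/3})'''\ge0$. Under the same condition, nested policies are globally optimal, and their thresholds can be chosen symmetric when $p$ is log-concave.

Several questions remain. Our counter examples use low SNRs and small prices, so a source that violates Assumption 4 may still admit an optimal threshold policy for a given family of channels. Separate hard budgets for several noisy channels are not covered, because the induced prices need not be ordered. Nonlinear codes and sources with memory are also outside the scope of our proofs.
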